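\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Mode-Suppression: Order-Optimal Download Time in Heavily Loaded P2P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode-suppression keeps a P2P swarm stable at every peer arrival rate $\lambda$ by withholding the most frequent chunks whenever their count exceeds the smallest count by a threshold $T$. Simulations suggest that its download time is about linear in the number of chunks $m$, but the known guarantee is of order $Tm^4$. We determine the correct order in heavy load, in the standard random-contact model. For every fixed $m\ge2$, threshold $T$ and seed rate $U>0$, the limit superior of the stationary mean sojourn time as $\lambda\to\infty$ is at most $C_0m/\mu$. Here $\mu$ is the peer contact rate and $C_0$ is an absolute constant. The limit inferior is at least $m/\mu$, so the order is optimal. At each fixed arrival rate we prove the bound $C(m/\mu+T/\lambda)\log(mT)$, where $C$ depends only on $U/\mu$. For the recommended threshold $T=2m$ and all $\lambda\ge\mu$, this lowers the guarantee from order $m^5$ to order $m\log m$. The proofs combine Lyapunov bounds with a monotone coupling of peers in the fluid limit.
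\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) network distributes a file by cutting it into chunks and letting peers copy them from one another. Each new peer brings upload capacity as well as demand. One therefore hopes that the download time stays proportional to the length of the file, however popular the file becomes.

This hope can fail when peers leave as soon as they finish. Hajek and Zhu~\cite{hajek} showed that if contacts are random and a useful chunk is transferred whenever possible, the swarm is unstable once peers arrive faster than the seed uploads. One chunk becomes scarce, and the peers waiting for it accumulate. This \emph{missing chunk syndrome} has also been observed in experiments~\cite{mendes}.

A policy that is stable at all arrival rates in this model must thus decline some useful transfers. Stability alone says nothing about how many are declined. Since a file may have thousands of chunks, it matters whether the resulting delay is linear in that number or a high power of it. We study this question for the mode-suppression policy of Reddyvari, Parag and Shakkottai~\cite{ms18,ms}.

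\subsection{Related Work on Stability and Sojourn Time}

One group of results obtains stability by changing how peers enter or leave. Zhu and Hajek~\cite{zhu} showed that it suffices for a finished peer to stay long enough to upload one more chunk on average. Massouli\'e and Vojnovi\'c~\cite{coupon} gave each arriving peer one chunk. They found sojourn times that are asymptotically optimal for large files, at equilibria of a deterministic large-population model.

A second group keeps empty arrivals and immediate departures, and restricts the transfers. O\u{g}uz, Anantharam and Norros~\cite{oguz} proved the stability of rules based on sampling three peers. Bilgen and Wagner~\cite{bilgen} introduced group suppression and proved its stability for two chunks.

Mode-suppression (MS) belongs to the second group. It forbids transfers of the most frequent chunks when their count exceeds the smallest count by at least $T$. In~\cite{ms} it is shown to be stable for every number of chunks $m$ and arrival rate $\lambda$, and a Kingman bound is used to estimate the mean sojourn time. For fixed contact rates, that estimate has order $Tm^4+m/\lambda$. The simulations there recommend $T=2m$ and show roughly linear growth in $m$. Khan, Moharrami and Subramanian~\cite{khan} later combined rarest-first with a probabilistic form of MS (RFwPMS) in a multi-swarm model. For a single swarm, and under an additional assumption, they bound the sojourn time by a polynomial of degree six in the file size. They also point out the gap between this bound and the linear growth in their simulations.

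\subsection{Main Results}

We use the model and policy of~\cite{ms} without modification. Peers make contacts at rate $\mu>0$, and the seed does so at rate $U>0$. Let $W$ be the stationary mean sojourn time, for any integers $m\ge2$ and $T\ge1$.

Our first result, Theorem~\ref{thm:finite}, holds at every arrival rate:
\begin{equation}\label{eq:main1}
W\le C\Big(\frac m\mu+\frac T\lambda\Big)\log(mT),
\end{equation}
where $C$ depends only on $U/\mu$. Our second result, Theorem~\ref{thm:heavy}, gives the exact order in heavy load. With $m,T,\mu,U$ fixed,
\begin{equation}\label{eq:main2}
\frac m\mu\le\liminf_{\lambda\to\infty}W\le\limsup_{\lambda\to\infty}W\le C_0\,\frac m\mu ,
\end{equation}
where $C_0$ is an absolute constant. In particular, the bound involves neither the threshold nor the seed rate. Table~\ref{tbl} compares the guarantees. The constants are large, and we claim no improvement as $\lambda\to0$, where both \eqref{eq:main1} and the bound of~\cite{ms} diverge.

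\begin{table}[ht]
\centering
\caption{Mean Sojourn Time of MS for Fixed $\mu$ and $U$}
\label{tbl}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Regime} & \textbf{Bound in~\cite{ms}} & \textbf{This paper}\\ \hline\hline
$T=1$, any $\lambda\ge\mu$ & $O(m^4)$ & $O(m\log m)$\\ \hline
$T=2m$, any $\lambda\ge\mu$ & $O(m^5)$ & $O(m\log m)$\\ \hline
Any fixed $T$, $\lambda\to\infty$ & $O(Tm^4)$ & $\Theta(m)$, uniformly in $T$\\ \hline
\end{tabular}
\end{table}

To prove \eqref{eq:main1}, we first bound the outstanding demand for chunks. We then show that a peer must make progress whenever recent arrivals obtain the chunks that it lacks. The difficulty in \eqref{eq:main2} is the end of a download, since a peer's last few chunks might be suppressed almost all the time. We rule this out in the fluid limit: \emph{every} chunk is allowed for a constant fraction of \emph{every} interval whose length is a suitable multiple of $m/\mu$. The argument does not require the fluid limit to be unique or to settle at an equilibrium.

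\section{System Model}

The file consists of the chunks $[m]=\{1,\dots,m\}$, with $m\ge2$. A permanent seed holds all of them. Empty peers arrive as a Poisson process of rate $\lambda$, and each leaves on obtaining its last chunk.

\subsection{Contact Processes}

At rate $\mu$, each peer contacts a uniformly chosen peer and may download one chunk from it. As in the transition rates of~\cite{ms}, the choice is over all peers present, including itself. At rate $U$, the seed contacts a uniformly chosen peer and may upload one chunk. All clocks are independent and Poisson.

Rescaling time replaces $(\lambda,U)$ by $(\lambda/\mu,U/\mu)$, so we set $\mu=1$ except in the statements of the two theorems. The letter $C$ denotes constants that depend only on $U$ and may change from line to line. Logarithms are natural.

\subsection{State Space}

The \emph{profile} of a peer is the set $S\subsetneq[m]$ of chunks it holds. The state is $x=(x_S)$, where $x_S$ counts the peers with profile $S$. We write
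\[
n=\sum_Sx_S,\qquad y_j=\sum_{S\ni j}x_S,\qquad z_j=n-y_j,\qquad
y=\frac1m\sum_jy_j,\qquad z=\frac1m\sum_jz_j .
\]
Thus $y_j$ peers hold chunk $j$ and $z_j$ peers miss it. We call $z$ the \emph{demand}. Every peer misses some chunk, so $z\le n\le mz$.

\subsection{State Transitions}

An arrival raises every $z_j$ by one. A download of $j$ lowers $z_j$ by one and changes no other $z_i$, whether or not the peer then leaves. If $Q$ is the generator and $R$ is the total download rate, then
\begin{equation}\label{eq:Qz}
Qz=\lambda-R/m .
\end{equation}
Each peer causes at most $m+1$ transitions, so the chain does not explode.

\section{Mode-Suppression Policy}

If $\max_jy_j-\min_jy_j\ge T$, the chunks attaining the maximum are \emph{suppressed}. Otherwise no chunk is suppressed. The remaining chunks form the \emph{allowed set} $A=A(x)$, which always contains the least frequent chunks. When a peer with profile $S$ is served by a source holding $B$, it receives a uniformly chosen chunk of $(B\cap A)\setminus S$, if there is one.

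\subsection{Transition Rates}

We call $B\cap A$ an \emph{offer}. Every peer receives the offer $A$ from the seed at rate $U/n$, and the offer $B\cap A$ from peers with profile $B$ at rate $x_B/n$. These rates are the same for all peers. A peer with profile $S$ downloads $j\in A\setminus S$ at rate
\begin{equation}\label{eq:q}
\frac{U}{n|A\setminus S|}+q_j(S,A,x),\qquad\text{where}\quad
q_j(S,A,x)=\frac1n\sum_{B\ni j}\frac{x_B}{|(B\cap A)\setminus S|}.
\end{equation}
We put $q_j(S,A,x)=0$ for $j\notin A\setminus S$. Let $r$ be the rate at which one peer receives nonempty offers. For $n\ge1$ we have $U/n\le r\le1+U/n$, and no peer downloads faster than $r$.

In any nonempty state the seed can upload a least frequent chunk, so the empty state is reachable from every state. The states reachable from the empty state therefore form the only closed communicating class, $\cX_0$. We work on $\cX_0$ throughout.

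\begin{lemma}\label{lem:basic}
The following hold in every nonempty state of $\cX_0$.
\begin{enumerate}
\item[(a)] $|y_i-y_j|\le T$ for all $i,j$.
\item[(b)] $R\ge r\min_iz_i$, and $R\ge y_jz_j/n\ge\frac12\min(y_j,z_j)$ for each $j\in A$.
\item[(c)] A peer missing $j\in A$ downloads $j$ at rate at least $(U+y_j)/(n|A|)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The gap $\max y_j-\min y_j$ grows only when a most frequent chunk is downloaded, and then by one. Such a download requires a gap below $T$, which gives (a). A nonempty offer is useful to at least $\min_iz_i$ peers, and an offer containing $j$ is useful to at least $z_j$ peers. This gives (b). Part (c) follows from \eqref{eq:q}.
\end{IEEEproof}

\subsection{Properties of the Suppressed Set}

The next lemma limits what can happen while many chunks are suppressed.

\begin{lemma}\label{lem:count}
Fix $j,k\in[m]$ and a time interval containing $D$ downloads. Call a download \emph{early} if fewer than $k$ chunks are suppressed just before it, and \emph{late} otherwise.
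\begin{enumerate}
\item[(a)] There are at least $kD/m-kT$ early downloads.
\item[(b)] If $D_j$ downloads are made while $j$ is allowed, there are at most $D_j/k+T$ late downloads of $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $s_i$ be the number of arrivals so far minus $z_i$. It rises by one at each download of $i$ and is otherwise constant. Also $s_i-s_l=y_i-y_l$. The sum of the $k$ largest $s_i$ exceeds $k$ times their overall average by an amount in $[0,kT]$. It therefore grows by at least $kD/m-kT$ over the interval. An early download raises it by at most one. A late download leaves it unchanged, because at least $k$ chunks attain the maximum and the downloaded chunk is strictly below them.

(b) Consider the sum of the $k$ largest numbers among $(y_i-y_j)^+$, $i\in[m]$. It lies in $[0,kT]$. A download of $j$ never raises it, and a late download of $j$ lowers it by $k$. A download of $i\ne j$ raises it by at most one, and only if $y_i\ge y_j$. In that case $j$ is allowed, since $i$ is.
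\end{IEEEproof}

\section{Swarm Size at a Fixed Arrival Rate}

We use two standard criteria, as in~\cite{zhu,ms}. Both concern an irreducible, non-explosive chain on a countable state space.

\textbf{Foster--Lyapunov criterion:} \emph{If $V\ge0$ has finite sublevel sets and $QV\le-\epsilon<0$ outside a finite set, the chain is positive recurrent.}

\textbf{Kingman moment bound:} \emph{If the chain is positive recurrent and $V,f,g\ge0$ satisfy $QV\le-f+g$, the stationary means satisfy $\E f\le\E g$.}

\subsection{Bounding the Demand}

Put $\nu=\min(1,U)$, $\kappa=32\lambda/\nu$ and $K=8\lambda m+2T$. For a parameter $\ell\ge1$, let
\[
a=3\log\big(3+4\kappa m^2/\ell\big)>3,\qquad \theta=e^{-a/m},\qquad b_0=8\kappa am+4aK .
\]
Our Lyapunov function is $z+\kappa\Lambda$, where
\[
\Lambda=\sum_{j=1}^m\log^+\frac{\ell+8\lambda m+1}{Y_j},\qquad
Y_j=\ell+\sum_{S\ni j}\theta^{|S|-1}x_S .
\]
Note that $0\le\Lambda\le am$ and that arrivals do not change $\Lambda$.

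Adding a scarcity penalty to the demand is an idea from~\cite{oguz}, and a related penalty appears in~\cite{ms}. Ours is logarithmic, so the exponential spread of a scarce chunk produces a constant drift. It also discounts holders that are close to finishing, which makes departures inexpensive.

\begin{lemma}\label{lem:drift}
Let $\cE=\{\min_jy_j<\ell-1\}$. If $z\ge b_0$, then
\[
Q(z+\kappa\Lambda)\le-\lambda+2\lambda1_{\cE}.
\]
\end{lemma}
\begin{IEEEproof}
We account separately for increases and decreases of the terms of $\Lambda$. Term $i$ can increase only when a holder of $i$ downloads. Let $\omega=\theta^{|S|-1}$ be that holder's weight. If it stays, concavity of the logarithm bounds the increase by
\[
-\log\big(1-(1-\theta)\omega/Y_i\big)\le\frac{\omega}{Y_i}\cdot\frac am .
\]
Summing over holders and chunks, such increases accrue at rate at most $ar$.

If the holder leaves, the increase is at most $\omega/(Y_i-\omega)$, with $\omega=\theta^{m-2}$. For $m\ge3$ we have $\omega\le e^{-a/3}\le\ell/(4\kappa m^2)$, so one departure raises $\Lambda$ by at most $1/(4\kappa m)$. For $m=2$, every download by a holder is a departure and $Y_i-\omega\ge y_i$. The total rate of increase is then at most $2r\le ar$.

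In both cases the increases accrue at rate at most $ar+R/(4\kappa m)$. Lemma~\ref{lem:basic} gives $r\le R/(z-T)\le2R/z$, so $ar\le R/(4\kappa m)$. If $\Lambda^-\ge0$ is the rate at which decreases accrue, then \eqref{eq:Qz} yields
\[
Q(z+\kappa\Lambda)\le\lambda-\frac R{2m}-\kappa\Lambda^- .
\]
This proves the claim when $R\ge4\lambda m$ or $x\in\cE$.

Suppose that $R<4\lambda m$ and $x\notin\cE$, and let $j\in A$. Since $z_j\ge z-T>8\lambda m$, Lemma~\ref{lem:basic}(b) gives $y_j<8\lambda m$. Hence $y\le K$, and at most $aK$ peers hold more than $m/a$ chunks. At least $n-(a+1)K\ge n/2$ peers thus miss $j$ and hold at most $m/a$ chunks. Together they download $j$ at rate at least $(U+y_j)/(2|A|)$.

Such a peer stays after the download and adds a weight in $[1/e,1]$ to $Y_j$. The new value is at most $\ell+8\lambda m+1$, so term $j$ falls by at least $\log(1+1/(eY_j))\ge1/(4Y_j)$. Outside $\cE$ we have $Y_j\le1+2y_j\le2(U+y_j)/\nu$. Summing over $j\in A$ gives $\Lambda^-\ge\nu/16$, that is, $\kappa\Lambda^-\ge2\lambda$.
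\end{IEEEproof}

For $\ell=1$ the set $\cE$ is empty. Since $n\le mz$, the Foster--Lyapunov criterion recovers the positive recurrence shown in~\cite{ms}. Expectations in the rest of this section are stationary unless a time is indicated.

The choice $\ell=1$ would leave a factor $\log\lambda$ in $a$. The next lemma lets us take $\ell$ larger.

\begin{lemma}\label{lem:rare}
Let $N=n-x_\emptyset$ be the number of nonempty peers. Then $\E[n\ind{N\le\lambda/30}]\le C$.
\end{lemma}
\begin{IEEEproof}
The count $N$ rises at rate $r(n-N)$ and falls at rate at most $rN$. For $f=2^{-N}$ and $n\ge1$, this gives $Qf\le rf(3N-n)/2$. The right side is at most $-Uf/4$ if $N\le n/6$, and at most $(U+n)f$ in any case. With $g=(2U+n)2^{-n/6}$, we obtain in every state
\[
Qf\le-\tfrac U4f+g,\qquad Q(nf)\le\lambda f+nQf\le-\tfrac U4nf+\lambda f+ng .
\]
Two applications of the Kingman bound give $\E[nf]\le C(1+\lambda)\E\,2^{-n/7}$.

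Departures occur at rate at most $n+U$, so $\lambda\P(n=k)\le(k+1+U)\P(n=k+1)$. With $k_0=\lfloor\lambda/2-U\rfloor$, it follows that $\P(n=k)\le2^{k-k_0}$ for all $k$. Hence $\P(n\le\lambda/4)\le C2^{-\lambda/4}$ and $\E\,2^{-n/7}\le C2^{-\lambda/28}$. Finally,
\[
\E[n\ind{N\le\lambda/30}]\le2^{\lambda/30}\E[nf]\le C(1+\lambda)2^{-\lambda/420}\le C .
\]
\end{IEEEproof}

\begin{proposition}\label{prop:z}
We have $\E z\le C(\lambda m+T)\log(mT)$. Moreover, for fixed $m,T,U$,
\begin{equation}\label{eq:ui}
\lim_{s\to\infty}\limsup_{\lambda\to\infty}\E\big[(n/\lambda-s)^+\big]=0 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take $\ell=\max\{1,\lambda/(30m)-T\}$. Then $\lambda/\ell\le60mT$, so $a\le C\log(mT)$. On $\cE$ we must have $\ell>1$. There every $y_j$ is below $\ell+T=\lambda/(30m)$, and so $N\le\lambda/30$.

Fix an integer $b\ge b_0$. Put $\phi=(z-b)^+$, which is a multiple of $1/m$, and
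\[
V=\tfrac12\phi(\phi+1/m)+\kappa\phi\Lambda .
\]
A download changes the first term by exactly $-\phi/m$. It changes the second by at most $\kappa\phi$ times the change in $\Lambda$. An arrival leaves $V$ unchanged if $z\le b-1$, and otherwise raises it by at most $\phi+1+\kappa am$. By Lemma~\ref{lem:drift},
\begin{align*}
QV&\le\phi\,Q(z+\kappa\Lambda)+\lambda(1+\kappa am)\ind{z>b-1}\\
&\le-\lambda\phi+2\lambda n1_{\cE}+\lambda(1+\kappa am)\ind{z>b-1}.
\end{align*}
The Kingman bound and Lemma~\ref{lem:rare} give
\[
\E(z-b)^+\le(1+\kappa am)\P(z>b-1)+C .
\]
The choice $b=\lceil b_0\rceil$ proves the bound on $\E z$. For large fixed $s$ we may also take $b=\lfloor s\lambda/m\rfloor$ for all large $\lambda$. Markov's inequality and $n\le mz$ then show that the limit superior in \eqref{eq:ui} is $O(1/s)$.
\end{IEEEproof}

\subsection{From Demand to Swarm Size}

The inequality $n\le mz$ loses a factor $m$. On average, a logarithmic factor suffices.

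\begin{lemma}\label{lem:young}
For every $M>1$,
\[
\E[n\ind{\max_jz_j\le M/2}]\le2M(3+2\log m).
\]
\end{lemma}
\begin{IEEEproof}
Start from the empty state. Give a peer the weight $(1-1/M)^i$ when $i$ peers have arrived after it, so that all weights sum to at most $M$. Let $v_j$ be $M$ minus the total weight of the peers missing $j$. Then $0\le v_j\le M$ and $v_j\ge M-z_j$. Write $H_p$ for the set of chunks that peer $p$ misses and $r_p$ for its download rate, and define
\[
\Phi=\sum_{p\text{ present}}\frac1{|H_p|}\sum_{j\in H_p}v_j .
\]
An arrival multiplies each $v_j$ by $1-1/M$ and adds one term. It changes $\Phi$ by at most $M-\Phi/M$.

A download by $p$ raises the term of $p$ by at most $M/|H_p|$. A download of a chunk in $H_p$ by another peer raises that term by the other peer's weight divided by $|H_p|$. Such a download needs an offer that meets $H_p$, and every peer receives these offers at rate exactly $r_p$. The drift of $\Phi$ is therefore at most
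\[
\lambda\Big(M-\frac\Phi M\Big)+2M\sum_p\frac{r_p}{|H_p|}.
\]
Over the downloads of one peer, the values $1/|H_p|$ sum to at most $1+\log m$. Since $\Phi(0)=0$,
\[
0\le\E\Phi(t)\le\lambda tM(3+2\log m)-\frac\lambda M\int_0^t\E\Phi(s)\,ds .
\]
When $\max_jz_j\le M/2$ we have $\Phi\ge nM/2$. Divide by $t$, and use convergence to stationarity and Fatou's lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:finite}
Under mode-suppression with $m\ge2$, $T\ge1$ and $\lambda,\mu,U>0$, the stationary mean swarm size $L$ and mean sojourn time $W$ satisfy
\[
L\le C\Big(\frac{\lambda m}\mu+T\Big)\log(mT),\qquad
W\le C\Big(\frac m\mu+\frac T\lambda\Big)\log(mT),
\]
where $C$ depends only on $U/\mu$.
\end{theorem}
\begin{IEEEproof}
Divide $\cX_0$ into
\[
\cR_1=\{z\le K\},\qquad\cR_2=\{z>K,\ n\le2z\},\qquad\cR_3=\{z>K,\ n>2z\}.
\]

\textbf{Region $\cR_1$:} Here $\max_jz_j\le2K$. Lemma~\ref{lem:young} with $M=4K$ gives $\E[n1_{\cR_1}]\le8K(3+2\log m)$.

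\textbf{Region $\cR_2$:} By definition, $\E[n1_{\cR_2}]\le2\E z$.

\textbf{Region $\cR_3$:} A least frequent chunk $j$ has $z_j\ge z$ and $y_j\ge y-T\ge n/4$. Hence $R\ge z/4$ and $R/m-\lambda\ge z/(8m)$ in this region. For $V=n\log(1+z/K)$, concavity of the logarithm gives, in every state,
\[
QV\le\frac{n(\lambda-R/m)}{K+z}+\frac{\lambda(z+1)}K .
\]
Since $\lambda/K\le1/(8m)$, we obtain
\[
16m\,QV\le-n1_{\cR_3}+2n1_{\cR_1\cup\cR_2}+2(z+1).
\]
The Kingman bound yields $\E[n1_{\cR_3}]\le2\E[n1_{\cR_1\cup\cR_2}]+2\E z+2$.

Adding the three regions and applying Proposition~\ref{prop:z} bounds $L=\E n$. Little's law gives $W=L/\lambda$.
\end{IEEEproof}

\section{Heavy-Load Limit of the Swarm}\label{sec:fluid}

We now fix $m,T,U$ and divide the stationary process, indexed by $t\in\R$, by $\lambda$. The allowed set changes too quickly to converge, so we record the time that it spends at each value. This is the usual occupation-measure device; see Hunt and Kurtz~\cite{hunt}. The symbols $x,n,y,z,R$ now refer to the limit.

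\subsection{Fluid Equations}

\begin{lemma}\label{lem:fluid}
Every sequence $\lambda\to\infty$ has a subsequence along which the scaled process converges in distribution, locally uniformly, to a stationary process $x(t)$ with locally Lipschitz paths. Almost surely $n(t)\ge1$, and there are measurable probability vectors $(p_A(t))_{\emptyset\ne A\subseteq[m]}$ with the following properties. Write
\[
q_j(S,t)=\sum_Ap_A(t)q_j(S,A,x(t)),\qquad d_j(A,t)=p_A(t)\sum_Sx_S(t)q_j(S,A,x(t)).
\]
For almost every $t$,
\begin{equation}\label{eq:ode}
\dot x_S=\ind{S=\emptyset}+\sum_{j\in S}x_{S\setminus\{j\}}\,q_j(S\setminus\{j\},t)-x_S\sum_{j\notin S}q_j(S,t).
\end{equation}
All chunks have the same count $y_j=y$, and hence the same download rate $\sigma=\sum_Ad_j(A,t)=1-\dot z$. For all $j,k\in[m]$ and almost every $t$,
\begin{align}
\sum_{A:|A^c|<k}\ \sum_id_i(A,t)&\ge k\sigma(t),\label{eq:early}\\
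k\sum_{A:|A^c|\ge k}d_j(A,t)&\le\sum_{A\ni j}\sum_id_i(A,t).\label{eq:late}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $x^\lambda$ be the scaled process. Let $\alpha^\lambda_A(t)$ be the integral from $0$ to $t$ of the indicator that the allowed set is $A$. These functions are $1$-Lipschitz.

On a bounded interval, the swarm size is at most its initial value plus the number of arrivals. By Theorem~\ref{thm:finite}, this bound has mean $O(\lambda)$. The jump rate is at most $\lambda+U$ plus the swarm size, and the scaled jumps have size $O(1/\lambda)$. Thus $(x^\lambda,\alpha^\lambda)$ is tight, with locally Lipschitz limits. Choose a convergent subsequence and an almost surely convergent representation, and set $p_A=\dot\alpha_A$. Stationarity passes to the limit.

Count the downloads of $j$ by peers with profile $S$ while the allowed set is $A$, and divide by $\lambda$. The result is
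\[
\int x^\lambda_S\,q_j(S,A,x^\lambda)\,d\alpha_A^\lambda,
\]
plus a seed term of order $1/\lambda$ and a martingale with variance of order $1/\lambda$. The integrand is continuous in $x$, including at $x=0$, because it lies between $0$ and $x_S$. The integrals therefore converge, which gives \eqref{eq:ode}.

The errors in Lemmas~\ref{lem:basic}(a) and~\ref{lem:count} vanish after division by $\lambda$. We obtain $y_j=y$, and the integrals of \eqref{eq:early} and \eqref{eq:late} over every interval. Finally, $x_\emptyset\ge0$ and $\dot x_\emptyset\ge1-x_\emptyset$ on all of $\R$, so $x_\emptyset\ge1$.
\end{IEEEproof}

The remaining statements about the limit hold for almost every path. Let $r(t)\le1$ be the rate of nonempty offers, averaged over $A$. The argument of Lemma~\ref{lem:basic}(b) applies to each $A$, so
\begin{equation}\label{eq:R}
R=m\sigma,\qquad R\ge zr,\qquad R\ge yz/n\ge\tfrac12\min(y,z).
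\end{equation}
Also $\dot y\le\sigma$, since only downloads create copies.

\subsection{Test Peers}

Fix a limit path. A \emph{test peer} receives the offer $B\cap A$ at rate $p_A(t)x_B(t)/n(t)$, so that its total offer rate is one. Each offer comes with an independent uniform ordering, and the peer takes the first chunk that it lacks. Its profile is a Markov chain with rates $q_j(S,t)$, absorbed at $[m]$. It has no influence on the path. Probabilities below refer to test peers.

Give the same ordered offers to two test peers with profiles $S'\subseteq S$. If the smaller takes nothing, so does the larger. If the smaller takes a chunk outside $S$, the larger takes the same chunk. If the smaller takes a chunk in $S$, the larger gains at most one chunk. Consequently,
\begin{equation}\label{eq:couple}
\text{the inclusion $S'\subseteq S$ persists, and $|S\setminus S'|$ never increases.}
\end{equation}

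For a given $t$, let $S_u$ be the profile at time $t$ of a test peer that starts empty at time $t-u$. By \eqref{eq:couple}, $S_u$ is stochastically increasing in the age $u$. Equation \eqref{eq:ode} is the forward equation of test peers, with unit inflow at $\emptyset$. If $P_{s,t}$ is their transition matrix, then for $S\ne[m]$ and $v\ge0$,
\begin{equation}\label{eq:voc}
x_S(t)=\int_0^v\P(S_u=S)\,du+\sum_Bx_B(t-v)P_{t-v,t}(B,S).
\end{equation}

\begin{lemma}\label{lem:levels}
For every $t$ and $0\le k<m$, we have $\sum_{|S|=k}x_S(t)\ge1$. In particular,
\[
n\ge m,\qquad y\ge\frac{m-1}2\ge\frac m4,\qquad z\ge\frac m2,\qquad\sigma\ge\frac18 .
\]
\end{lemma}
\begin{IEEEproof}
The probability $\P(S_u\ne[m])$ is nonincreasing in $u$ and integrable by \eqref{eq:voc}. Hence $f(u)=\P(|S_u|>k)$ increases from $0$ to $1$.

A test peer that starts $\epsilon$ earlier receives a Poisson number of extra offers, with mean $\epsilon$, independently of $S_u$. By \eqref{eq:couple}, its lead at time $t$ is at most this number. Therefore
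\[
f(u+\epsilon)-f(u)\le\epsilon\P(|S_u|=k)+\epsilon^2 .
\]
Integrate over $[0,v]$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $f(v)\le\int_0^v\P(|S_u|=k)\,du$. Now use \eqref{eq:voc} and let $v\to\infty$. The remaining bounds follow by summing over $k$ and using \eqref{eq:R}.
\end{IEEEproof}

\begin{lemma}\label{lem:Z}
With $Z=645$, we have $z(t)\le Zm$ for all $t$. Consequently $y/n\ge\pi_0$, where $\pi_0=1/(1+4Z)$.
\end{lemma}
\begin{IEEEproof}
Let $G=\sum_Sx_S\min(|S|,m-|S|)$. Then $G\le my$ and $\dot G\le R$. Lemma~\ref{lem:levels} gives $G\ge\lfloor m^2/4\rfloor\ge m^2/5$.

A download by a peer with $|S|<m/3$ raises its term by one. The other peers have mass at most $3y$, and their downloads lower a term by at most one. By \eqref{eq:R}, $\dot G\ge R-6yr\ge R(1-6y/z)$. Thus
\begin{equation}\label{eq:grow}
y\le z/12\quad\Longrightarrow\quad\dot G\ge R/2\ge G/(3m).
\end{equation}

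Suppose that $z(t)\ge629m$ and $\int_t^{t+16m}\sigma<17m$. Then $z>612m$ throughout this interval. If $y\le z/12$ on all of $[t+m,t+16m]$, then \eqref{eq:grow} gives $17m^2>\int R\ge(e^5-1)m^2/5$, which is false. So $y>51m$ at some time in $[t+m,t+16m]$. Since $\dot y\le\sigma$, we get $y>34m$ on $[t,t+m]$. Then \eqref{eq:R} gives $\sigma>17$ there, again a contradiction.

Hence $z(t)\ge629m$ implies $z(t+16m)\le z(t)-m$. In all cases $z(t+16m)\le z(t)+16m$. It follows that
\[
\max\{z(t+16m),Zm\}\le\max\{z(t),Zm\},
\]
with strict inequality if $z(t)>Zm$. By stationarity the two sides have the same law, so they are equal almost surely. This proves the bound at rational times, and continuity extends it to all times. The bound on $y/n$ follows from $y\ge m/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:age}
Let $\psi(v)=2^{-\lfloor v/(2Z)\rfloor}$. The following hold for all $t$, $u\ge0$ and $j$.
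\begin{enumerate}
\item[(a)] A test peer with any profile at time $t-u$ misses $j$ at time $t$ with probability at most $\psi(u/m)$.
\item[(b)] $x_S(t)=\int_0^\infty\P(S_v=S)\,dv$ for $S\ne[m]$.
\item[(c)] $\P(j\in S_u)\le\frac2m\int_{t-u}^t\sigma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Monotonicity and \eqref{eq:voc} give $u\P(j\notin S_u)\le z(t)\le Zm$. So a peer that starts empty obtains $j$ within time $2Zm$ with probability at least $1/2$. By \eqref{eq:couple}, the same holds from any profile, and the Markov property gives (a).

Since $n\le Zm^2$, part (a) shows that the last term of \eqref{eq:voc} vanishes as $v\to\infty$. This gives (b).

Finally, \eqref{eq:couple} and \eqref{eq:voc} imply $z(t)\le u+z(t-u)\P(j\notin S_u)$. Therefore
\[
z(t-u)\P(j\in S_u)\le z(t-u)+u-z(t)=\int_{t-u}^t\sigma ,
\]
and (c) follows from $z\ge m/2$.
\end{IEEEproof}

By (b), we may regard the limit swarm as a population of test peers arriving at unit rate.

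\section{Scaling of Sojourn Time in Heavy Load}

Lemma~\ref{lem:age}(a) and a union bound over the chunks give only $n=O(m\log m)$. To remove the logarithm, we show that no chunk can be suppressed almost all the time. Equality of the counts forces a fixed share of each chunk's downloads to go to peers that still miss many chunks. These peers usually have many chunks to choose from. A given chunk can therefore reach enough of them only if it is allowed for long enough.

We continue with a fixed limit path. None of the constants in this section depends on the path or on $m,T,U$.

\subsection{Downloads by Peers Far from Completion}

Write $h(S)=m-|S|$. Fix $\delta>0$, and then $K_1>0$, such that
\[
\delta+\int_0^\infty\min\{\delta,\psi(v)\}\,dv\le\frac1{20},\qquad
\int_{K_1}^\infty\psi(v)\,dv\le\frac\delta{10}.
\]
Call a peer or profile \emph{hungry} if $h(S)\ge\delta m$.

\begin{lemma}\label{lem:hungry}
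In every interval of length $K_1m$, hungry peers download an amount at least $m/10$ of each chunk $j$.
\end{lemma}
\begin{IEEEproof}
Work at the right endpoint of the interval. Since $y_j=y$, we have $\sum_Sx_S(\ind{j\in S}-|S|/m)=0$. Hence
\[
\sum_{S\text{ hungry},\,S\ni j}x_S\ \ge\sum_{S\text{ hungry}}x_S\frac{|S|}m-\sum_{S\text{ not hungry}}x_S\frac{h(S)}m .
\]
By Lemma~\ref{lem:levels}, the first sum on the right is at least $m/4-\delta m$. By Lemma~\ref{lem:age}(a) and (b), the second is at most $m\int_0^\infty\min(\delta,\psi)$. The hungry holders of $j$ thus have mass at least $m/5$.

By Markov's inequality, a peer of age $u$ is hungry with probability at most $\psi(u/m)/\delta$. Hungry peers older than $K_1m$ therefore have mass at most $m/10$. All other hungry holders obtained $j$ within the interval, and they were hungry when they did so.
\end{IEEEproof}

\subsection{Regular Times}

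Let $\cA(t)$ be a measurable family of allowed sets for $t$ in an interval $I$. Its \emph{duration} and \emph{traffic} are, respectively,
\[
\int_I\sum_{A\in\cA(t)}p_A(t)\,dt\qquad\text{and}\qquad\int_I\sum_{A\in\cA(t)}\sum_id_i(A,t)\,dt .
\]

\begin{lemma}\label{lem:traffic}
Let $0<\gamma\le1$, and let $I$ have length $\tau\ge Zm/\gamma$. A family with duration at most $\gamma^2\tau/Z$ has traffic at most $3\gamma m\tau$.
\end{lemma}
\begin{IEEEproof}
Peers with $h(S)>\gamma m$ have mass at most $Zm/\gamma$. For each $A$ they download at rate at most one, so they contribute at most $\gamma m\tau$. Every download by any other peer lowers its term in $\sum_Sx_S\min\{h(S),\gamma m\}$ by one. This sum starts at no more than $Zm^2\le\gamma m\tau$. Only arrivals raise it, and they add $\gamma m\tau$.
\end{IEEEproof}

Put $k=\lceil\delta m/4\rceil$. Call $A$ \emph{wide} if $|A^c|<k$, or equivalently $|A^c|<\delta m/4$. Let $w(t)=\sum_{A\text{ wide}}p_A(t)$. For $0<\epsilon\le1$, call a time $t$ \emph{$\epsilon$-regular} if
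\[
\int_{t-u}^t\sigma\le\frac u\epsilon\quad\text{and}\quad\int_{t-u}^tw\ge\epsilon u\qquad\text{for all }0<u\le m .
\]

\begin{lemma}\label{lem:regular}
For each $\eta\in(0,1)$ there are $\epsilon$ and $K'$, depending only on $\eta$, with the following property. In any interval $I$ of length $\tau\ge K'm$, the times that are not $\epsilon$-regular have measure at most $\eta\tau$.
\end{lemma}
\begin{IEEEproof}
Take $\gamma=\delta\eta/400$, $\epsilon=\gamma^2/(2Z)$ and $K'=Z/\gamma$. Let $J=\{t\in I:w(t)<2\epsilon\}$. The wide sets at times in $J$ form a family with duration at most $2\epsilon\tau$. By \eqref{eq:early} and $\sigma\ge1/8$, its traffic is at least $\delta m|J|/32$. Lemma~\ref{lem:traffic} gives $|J|\le96\gamma\tau/\delta\le\eta\tau/4$.

We use the one-sided Hardy--Littlewood maximal inequality~\cite{riesz}. For integrable $g\ge0$ and $s>0$, it states that
\[
\Big|\Big\{t:\sup_{u>0}\frac1u\int_{t-u}^tg>s\Big\}\Big|\le\frac1s\int g .
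\]
Suppose that $t\in I$ is not regular and lies at least $m$ from the left endpoint. On some $[t-u,t]\subseteq I$, either $\sigma$ has average above $1/\epsilon$, or $1_J$ has average above $1/2$. Also $\int_I\sigma\le\tau+Zm\le2\tau$. The times that are not regular thus have measure at most $m+2\epsilon\tau+2|J|\le\eta\tau$.
\end{IEEEproof}

The next lemma is the central estimate. A source with few chunks may leave the downloader little choice, and so could favor one chunk heavily. We show that such a source is correspondingly unlikely to hold any given chunk.

\begin{lemma}\label{lem:hazard}
There is a constant $\Gamma_\epsilon$, depending only on $\epsilon$, such that
\[
q_j(S,A,x(t))\le\Gamma_\epsilon/m
\]
whenever $t$ is $\epsilon$-regular, $S$ is hungry and $A$ is wide.
\end{lemma}
\begin{IEEEproof}
Let $F=A\setminus S$, so that $|F|\ge3\delta m/4$. We may assume that $j\in F$. By \eqref{eq:q} and Lemma~\ref{lem:age}(b),
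\begin{equation}\label{eq:sources}
n(t)\,q_j(S,A,x(t))=\int_0^\infty\E\bigg[\frac{\ind{j\in S_u,\ S_u\ne[m]}}{|S_u\cap F|}\bigg]du ,
\end{equation}
where the fraction is zero if its numerator is.

Consider a test peer holding fewer than $\delta m/4$ chunks of $F$ at a time $s$. For every wide set $A'$, it misses at least $\delta m/4$ chunks of $F\cap A'$. Under $A'$ it downloads each of them at rate at least $\pi_0/m$. It therefore gains chunks of $F$ at rate at least $\pi_0\delta w(s)/4$.

Put $c=\pi_0\delta\epsilon/4$, and let $u\le m$. Start a test peer from any profile at time $t-u$. By regularity, its number of chunks of $F$ at time $t$ stochastically dominates the minimum of $\delta m/4$ and a Poisson variable with mean $cu$. Since $cu/2\le\delta m/4$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\P(\text{it holds fewer than $cu/2$ chunks of $F$ at time $t$})\le e^{-cu/8}.
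\end{equation}

\textbf{Case $u\le m$.} Lemma~\ref{lem:age}(c) and regularity give $\P(j\in S_u)\le2u/(\epsilon m)$. The integrand in \eqref{eq:sources} is thus at most
\[
\frac{2u}{\epsilon m}\cdot\frac2{cu}+e^{-cu/8}.
\]
These ages contribute at most $4/(\epsilon c)+8/c$.

\textbf{Case $u>m$.} Sources holding at least $cm/2$ chunks of $F$ contribute at most $2n(t)/(cm)$. Any other source was present at time $t-m$ and then missed at least $\delta m/2$ chunks. Peers of that kind had mass at most $2Zm/\delta$ at time $t-m$. By \eqref{eq:chernoff} with $u=m$, they contribute at most
\[
\frac{2Zm}{\delta}\,e^{-cm/8}\le\frac{16Z}{\delta c}.
\]

Add the contributions and divide by $n(t)\ge m$.
\end{IEEEproof}

\subsection{Availability and Sojourn Time}

\begin{proposition}\label{prop:avail}
There are absolute constants $K_2,c_1>0$ such that, for every chunk $j$ and every interval $I$ of length $K_2m$,
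\[
\int_I\sum_{A\ni j}p_A(t)\,dt\ge c_1m .
\]
\end{proposition}
\begin{IEEEproof}
Put $\beta=1/(10K_1)$ and $\gamma=\delta\beta/48$. Take $\epsilon$ and $K'$ from Lemma~\ref{lem:regular} with $\eta=\gamma^2/Z$. Let $K_2$ be an integer multiple of $K_1$ that is at least $\max(K',Z/\gamma)$. Write $\tau=K_2m$, and let $\alpha$ be the integral in the statement. We may assume that $\alpha\le\gamma^2\tau/Z$, since otherwise the claim holds.

By Lemma~\ref{lem:hungry}, hungry peers download at least $\beta\tau$ of chunk $j$ during $I$. We cover these downloads by three classes.
\begin{itemize}
\item \textbf{The time is not regular.} By Lemmas~\ref{lem:regular} and~\ref{lem:traffic}, the total traffic at such times is at most $3\gamma m\tau$. All chunks have the same download rate, so the share of $j$ is at most $3\gamma\tau\le\beta\tau/4$.
\item \textbf{The allowed set is not wide.} The family $\{A:j\in A\}$ has duration $\alpha$, and hence traffic at most $3\gamma m\tau$. By \eqref{eq:late}, this class amounts to at most $3\gamma m\tau/k\le12\gamma\tau/\delta=\beta\tau/4$.
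\item \textbf{The time is regular and the allowed set is wide.} The peers missing $j$ have mass at most $Zm$. By Lemma~\ref{lem:hazard}, this class amounts to at most $Z\Gamma_\epsilon\alpha$.
\end{itemize}
It follows that $\alpha\ge\beta\tau/(2Z\Gamma_\epsilon)$. We may take $c_1=K_2\min\{\gamma^2/Z,\ \beta/(2Z\Gamma_\epsilon)\}$.
\end{IEEEproof}

\begin{theorem}\label{thm:heavy}
There is an absolute constant $C_0$ such that, under mode-suppression with any fixed $m\ge2$, $T\ge1$ and $\mu,U>0$, the stationary mean sojourn time satisfies
\[
\frac m\mu\le\liminf_{\lambda\to\infty}W\le\limsup_{\lambda\to\infty}W\le C_0\,\frac m\mu .
\]
\end{theorem}
\begin{IEEEproof}
Every peer makes $m$ downloads, so the long-run download rate is $\lambda m$. It cannot exceed the mean contact rate $L+U$. Hence $W\ge m-U/\lambda$, which proves the lower bound.

For the upper bound, fix a limit path. A test peer receives offers containing $j$ as a Poisson process of rate $(y/n)\sum_{A\ni j}p_A$. Let $i=\lfloor u/(K_2m)\rfloor$ and $c_2=\pi_0c_1$. By Proposition~\ref{prop:avail}, the number $O_j$ of such offers during $[t-u,t]$ is Poisson with mean at least $ic_2m$.

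If $j\notin S_u$, each of these offers caused the download of some other chunk, so $O_j<m$. Therefore
\[
\P(S_u\ne[m])\le\sum_je^m\,\E e^{-O_j}\le e^{(2-ic_2/2)m}.
\]
Lemma~\ref{lem:age}(b) now gives
\[
n(t)=\int_0^\infty\P(S_u\ne[m])\,du\le K_2m\sum_{i\ge0}\min\{1,e^{2-ic_2/2}\}=C_0m ,
\]
where the last equality defines $C_0$.

Choose a sequence $\lambda\to\infty$ along which $W$ tends to its limit superior, and pass to a subsequence as in Lemma~\ref{lem:fluid}. The stationary swarm size divided by $\lambda$ converges in distribution to $n(0)$, which is at most $C_0m$ almost surely. By \eqref{eq:ui}, the means converge as well. These means equal $W$ by Little's law. Rescaling time restores $\mu$.
\end{IEEEproof}

The lower bound uses only the contact rates. It therefore applies to every stable policy that transfers at most one chunk per contact.

\section{Conclusion}

In heavy load, mode-suppression delivers the file within a constant factor of the time that the contact rate permits. The factor is the same for all file sizes, fixed thresholds and positive seed rates. At a fixed arrival rate $\lambda\ge\mu T/m$, our bound exceeds the ideal time $m/\mu$ by a factor $O(\log(mT))$, with a constant depending on $U/\mu$.

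We have not removed this logarithm at fixed $\lambda$. Our coupling uses test peers that do not influence the swarm, and these describe the real peers only in the limit. It also remains open whether the heavy-load ratio $\mu W/m$ tends to one for large files, and whether similar bounds hold for the distributed variants proposed in~\cite{ms}.

\end{document}
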